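\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\sigma_{\Psi}}
\newcommand{\ad}{a^{\dagger}}
\newcommand{\MWE}{\boldsymbol{\mu}^*}

\begin{document}
\title{On the Resilience of Mirror Descent in Traffic Networks:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pan, Li, and Zhu that, after an
informational attack, the traffic flow generated by mirror descent (MD)
stays near the set of \textit{Mean Wardrop Equilibria} with high
probability. Under their growth condition, the progress made in one round
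satisfies a quadratic inequality. An elementary factorization then shows
that an exponential of the Bregman divergence is a supermartingale, and
Ville's inequality finishes the proof. The argument needs no variance
estimate, Bernstein inequality, union bound, or preliminary bound on the
iterates. It gives a smaller constant and replaces $\log(T/\delta)$ by
$\log(2/\delta)$. The same supermartingale yields their resilience
guarantee, with a performance loss of order $T^{\beta}\log(e/\delta)$,
$-\frac12<\beta<0$.
\end{abstract}

\section{Introduction}

An \textit{Intelligent Navigation System} (INS) recommends routes on the
basis of reported traffic data, so an attacker who falsifies a report can
push the network away from its Wardrop equilibrium. If the INS keeps
learning from the observed latencies, two questions arise: how far can the
flow stray after the attack, and how quickly does performance recover?

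Pan, Li, and Zhu \cite{plz} answer both for \textit{Mirror Descent} (MD).
Their main theorem \cite[Thm.~1]{plz} states that, with probability
$1-\delta$, the squared distance to equilibrium is at most
$C_2\log(T/\delta)$ throughout the first $T$ rounds. From it they deduce a
recovery rate \cite[Prop.~1]{plz}. Since the set of flows is compact, the
content of the theorem lies in the explicit constant $C_2$, which involves
neither the diameter of that set nor a uniform bound on the latencies.

The difficulty is that the noise in each round scales with the distance
that one is trying to bound. In this work, we handle it without separating
the noise from the drift. The normalized progress $x$ of one round has
nonnegative conditional mean and satisfies $x^2\le ux+v$, where $u,v\ge0$
are known before the round. This constraint alone implies
\[
 e^{-x-v}\le 1-\frac{x}{1+u+v}.
\]
The right side is affine in $x$, so its conditional mean is at most one,
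however large $u$ and $v$ may be. Hence nothing about the iterates has to
be bounded in advance.

{\bf Outline.} Section~\ref{rw} reviews earlier proofs and credits the
ideas we use. Section~\ref{pf} fixes the model. Section~\ref{ra} states the
results and compares them with \cite{plz}. Complete proofs are in the
Appendix.

\section{Related Work}\label{rw}

The growth condition and the Bernstein-based scheme of proof in \cite{plz}
go back to Lei and Tang \cite{lt}. For sub-Gaussian gradient noise, Ene and
Nguyen \cite{en} and Liu et al.\ \cite{liu} obtain diameter-free bounds by
placing slowly decreasing weights inside a moment generating function. This
is the method closest to ours, and our weights $1/K_t$ are their device.
Pan, Li, and Zhu use such weights for delay attacks in \cite{delay}. These
analyses assume one noise constant valid on the whole domain, so they do
not give the constant $C_2$. The proof in \cite{liu} also rests on a joint
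exponential moment bound for a linear and a quadratic noise term. Here a
pointwise inequality takes the place of both the assumption and the moment
bound.

Exponential supermartingales are combined with Ville's inequality for
contractive stochastic approximation in \cite{cmz}; see \cite{prs,br} for
recent time-uniform bounds on iterative algorithms. We also use three
classical ideas: the one-step MD estimate \cite{bt}, adding the future
error terms to a potential \cite{rs}, and bounding an exponential by an
affine function \cite{hoef}. Our contribution is the quadratic constraint
on the uncentered progress and its use through Lemma~\ref{scalar}.

\section{Problem Formulation}\label{pf}

\subsection{Preliminary: Flows and Equilibria}

We work in the model of \cite{plz}. A finite directed network has edge set
$\mathcal E$. Each origin-destination pair $w$ has a demand $m_w>0$ and a
finite set of paths $\mathcal P_w$. The feasible path flows form the convex
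set
\[
 \Delta=\Big\{\mu\ge0:\ \sum_{p\in\mathcal P_w}\mu_p=m_w
 \text{ for all }w\Big\}.
\]
Let $\Lambda$ be the edge-path incidence matrix. The latency
$l_e(z,\omega)\ge0$ of edge $e$ is measurable in a random state $\omega$,
and continuous and strictly increasing in the edge flow $z$. The Beckmann
potential and its mean are
\[
 \phi(\mu,\omega)=\sum_{e\in\mathcal E}\int_0^{(\Lambda\mu)_e}
 l_e(z,\omega)\,dz,\quad \Phi(\mu)=\E\,\phi(\mu,\omega).
\]
The function $\phi(\cdot,\omega)$ is positive and convex on $\Delta$, and
its gradient is the path latency vector $\ell(\mu,\omega)$. The set $\MWE$
of \textit{Mean Wardrop Equilibria} consists of the minimizers of $\Phi$ on
$\Delta$. Write $\Phi^*=\min_\Delta\Phi$ and
\[
 d(\mu,\MWE)=\inf_{\nu\in\MWE}\|\mu-\nu\|^2,\quad
 \phi^*=\sup_{\omega}\sup_{\nu\in\MWE}\phi(\nu,\omega).
\]
We take $\phi^*<\infty$, as the constants of \cite{plz} are otherwise
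infinite.

\begin{assumption}[{\cite[Assumption~2]{plz}}]\label{growth}
For some $A>0$ and $B\ge0$, we have
$\|\ell(\mu,\omega)\|^2\le A\phi(\mu,\omega)+B$ for all $\mu\in\Delta$ and
all $\omega$.
\end{assumption}

\subsection{Mirror Descent}

Let $\Psi$ be a differentiable mirror map whose Bregman divergence
$D_\Psi(\mu,\nu)=\Psi(\mu)-\Psi(\nu)-\langle\nabla\Psi(\nu),\mu-\nu\rangle$
is at least $\frac{\sP}{2}\|\mu-\nu\|^2$, where $\sP>0$. In round $t$, an
independent copy $\omega^t$ of $\omega$ is drawn. The INS observes
$\ell^t=\ell(\mu^t,\omega^t)$ and sets
\begin{equation}\label{md}
 \mu^{t+1}=\argmin_{\mu\in\Delta}\
 \eta_t\langle\mu,\ell^t\rangle+D_\Psi(\mu,\mu^t),
\end{equation}
with deterministic learning rates $\eta_t>0$. We write
$\Phi^t=\Phi(\mu^t)$, and $\E_t$ for expectation given
$\omega^1,\dots,\omega^{t-1}$.

\subsection{Attacks and Resilience}

Before the attack the flow is some $\mu^*\in\MWE$. The attacker replaces it
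by $\mu^\dagger\in\Delta$, and \eqref{md} restarts from
$\mu^1=\mu^\dagger$. The magnitude of the attack is
$\ad=D_\Psi(\mu^*,\mu^\dagger)<\infty$. Let
$\bar\mu^t=\sum_{k\le t}\eta_k\mu^k/\sum_{k\le t}\eta_k$. The INS is
\textit{$(r,T,\delta)$-resilient} if $\Phi(\bar\mu^T)-\Phi^*<r$ with
probability at least $1-\delta$. In the language of \cite{plz}, the
trajectory is then a \textit{Wardrop Non-Equilibrium Solution}.

\section{Resilience Analysis}\label{ra}

\subsection{Bounds for a General Mirror Map}

Assumption~\ref{growth} is in force throughout. Fix a horizon
$T\in\mathbb N_+\cup\{\infty\}$ with $\sum_{t=1}^T\eta_t^2<\infty$. Put
$C_1=\phi^*+B/A$, $\kappa=A/\sP$, and
\[
 b_t=2\kappa C_1\eta_t^2,\qquad V=\sum_{t=1}^Tb_t,\qquad K=\ad+V>0.
\]
With $\gamma_t=\eta_t(1-\kappa\eta_t/2)$, define the potential and the
progress in round $t$ by
\[
 R_t=D_\Psi(\mu^*,\mu^t)+\frac14\sum_{k=t}^Tb_k,\quad
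 y_t=\gamma_t\langle\mu^t-\mu^*,\ell^t\rangle .
\]

\begin{lemma}\label{step}
If $t\le T$ and $\eta_t\le2\sP/A$, then
\begin{align}
 R_{t+1}&\le R_t-y_t,\label{descent}\\
 y_t^2&\le R_t\,(2\kappa\gamma_ty_t+b_t),\label{quad}\\
 \E_t\,y_t&\ge\gamma_t(\Phi^t-\Phi^*)\ge0.\label{mean}
\end{align}
\end{lemma}

Inequality \eqref{quad} is asymmetric. A round may lower the potential by
an amount proportional to $R_t$, but it can raise it by at most
$\sqrt{b_tR_t}$. The main theorem uses nothing about MD beyond
Lemma~\ref{step}.

\begin{theorem}\label{main}
Let $\eta_t\le2\sP/A$ for all $t$, and let $\delta\in(0,1)$. With
probability at least $1-\delta$,
\[
 \sup_{t\le T}d(\mu^t,\MWE)\le\frac{4K}{\sP}\log\frac2\delta .
\]
\end{theorem}

The proof uses only the sign of $\E_ty_t$. Keeping the lower bound in
\eqref{mean} gives the recovery rate.

\begin{prop}[Recovery rate]\label{res}
Let $\eta_t\le\sP/(2A)$ be non-increasing, let $\delta\in(0,1)$, and put
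$L=(1+4\kappa\eta_1)K+4V\le7K$. With probability at least $1-\delta$, for
all $t\le T$ simultaneously,
\[
 \Phi(\bar\mu^t)-\Phi^*<r_t:=\frac{L\log(e/\delta)}{\sum_{k=1}^t\eta_k}.
\]
In particular, the INS is $(r_t,t,\delta)$-resilient. If
$\eta_t=\eta_1t^{-\beta-1}$ with $\beta\in(-\frac12,0)$, then $T=\infty$ is
allowed and $r_t\le L\eta_1^{-1}t^\beta\log(e/\delta)$.
\end{prop}

\subsection{Discussion of the Original Bounds}

Let $T$ be finite, and let the rates be non-increasing, square-summable and
at most $\sP/(2A)$, as in \cite{plz}. Write $S_T=\sum_{k=1}^T\eta_k^2$. The
constant of \cite[Thm.~1]{plz} has the form
\begin{equation}\label{C2}
 C_2=\Big(\frac4{\sP}+\frac{8\eta_1A}{\sP^2}\Big)\ad
 +\frac{8AC_1+4B}{\sP^2}S_T+C'.
\end{equation}
Here $C'$ is the sum of two nonnegative terms, which come from Bernstein's
inequality and from an initial segment of the trajectory. The upper limit
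of the sum of squares is left free in \cite{plz}. We read it as $T$, and
reading it as $\infty$ only enlarges $C_2$. The constant of
\cite[Prop.~1]{plz} is
\begin{align*}
 C_3&=(1+2\kappa\eta_1)\ad+Q+\frac{2(AC_1+B)}{\sP}S_\infty,\\
 Q&=\big((4A^2+1)C_2+4AC_1\big)\sqrt{2S_\infty}.
\end{align*}
We take its first term from the proof given there, since a parenthesis is
misplaced in the statement.

\begin{corollary}[{\cite[Thm.~1 and Prop.~1]{plz}}]\label{orig}
The following hold for every $\delta\in(0,1)$, even with $C'=0$.
\begin{itemize}
\item[a)] For $T\ge2$, with probability at least $1-\delta$,
\[
 \max_{t\le T}d(\mu^t,\MWE)\le C_2\log(T/\delta).
\]
\item[b)] For $T\ge1$, the INS is $(r,T,\delta)$-resilient with
\[
 r=\Big(\sum_{k=1}^T\eta_k\Big)^{-1}C_3\log^{3/2}(2T/\delta).
\]
\end{itemize}
\end{corollary}

For $T=1$, no step has been taken and
$d(\mu^1,\MWE)\le2\ad/\sP\le C_2/2$, so a) holds for $\delta\le e^{-1/2}$.
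Some restriction is unavoidable in this case, because
$C_2\log(1/\delta)\to0$ as $\delta\to1$.

After the one-step estimate, the proof of a) in \cite{plz} bounds the
iterates and the weighted sums of potentials pathwise, and bounds the mean
gradient. It then estimates the increments and conditional variances of a
centered martingale, and tunes Bernstein's inequality so that part of the
variance cancels the drift. Finally it takes a union bound over time and
solves the resulting recursion by splitting the trajectory. In our proof,
Lemma~\ref{scalar} and one use of Ville's inequality replace all of these
steps. For b), \cite{plz} adds a second, truncated martingale and a second
concentration inequality. We reuse the same supermartingale, together with
two crude pathwise bounds.

\section{Conclusions and Future Work}

The stability of MD after an attack follows from a quadratic constraint on
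a single round of learning. The resulting bound is uniform in time and does
not require monotone learning rates. It would be interesting to know
whether a similar constraint survives under the delay attacks of
\cite{delay}.

\appendix

\subsection{Two Auxiliary Lemmas}

The first lemma is the only probabilistic result that we quote.

\begin{lemma}[Ville's inequality \cite{ville}]\label{vil}
If $(M_t)_{t\ge1}$ is a nonnegative supermartingale and $M_1>0$ is
deterministic, then $\mathbb P\{\exists t:M_t\ge M_1/\delta\}\le\delta$ for
every $\delta\in(0,1)$.
\end{lemma}

\begin{lemma}\label{scalar}
If $u,v\ge0$ and $x\in\mathbb R$ satisfy $x^2\le ux+v$, then
\[
 e^{-x-v}\le1-\frac{x}{1+u+v}.
\]
\end{lemma}

\begin{proof}
Put $s=1+u+v\ge1$. Then
\[
 (1+v+x)(s-x)=s+(vs+ux-x^2)\ge s.
\]
The two factors on the left have positive product and positive sum, so both
are positive. Hence $e^{x+v}\ge1+v+x\ge s/(s-x)>0$. Take reciprocals.
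\end{proof}

\subsection{Proofs for the Resilience Analysis}

\begin{proof}[Proof of Lemma~\ref{step}]
Write $g_t=\langle\mu^t-\mu^*,\ell^t\rangle$ and
$D_t=D_\Psi(\mu^*,\mu^t)$, and note that $0\le\gamma_t\le\eta_t$. By
convexity, $g_t\ge\phi(\mu^t,\omega^t)-\phi(\mu^*,\omega^t)$. This gives
\eqref{mean} and, by Assumption~\ref{growth},
\begin{equation}\label{self}
 \|\ell^t\|^2\le A(g_t+C_1).
\end{equation}
Since $\|\mu^t-\mu^*\|^2\le2R_t/\sP$, Cauchy--Schwarz yields
\begin{equation}\label{gquad}
 g_t^2\le2\kappa R_t(g_t+C_1).
\end{equation}
In particular, $\E_t|g_t|<\infty$. Multiplying \eqref{gquad} by
$\gamma_t^2$ and using $2\kappa C_1\gamma_t^2\le b_t$ proves \eqref{quad}.

The optimality condition for \eqref{md} gives
\[
 \langle\eta_t\ell^t+\nabla\Psi(\mu^{t+1})-\nabla\Psi(\mu^t),\,
 \mu^*-\mu^{t+1}\rangle\ge0.
\]
By the definition of $D_\Psi$, the terms in $\nabla\Psi$ contribute
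$D_t-D_{t+1}-D_\Psi(\mu^{t+1},\mu^t)$. So, with $h=\mu^t-\mu^{t+1}$,
\begin{align*}
 D_{t+1}-D_t
 &\le-\eta_tg_t+\eta_t\langle h,\ell^t\rangle-\frac{\sP}2\|h\|^2\\
 &\le-\eta_tg_t+\frac{\eta_t^2}{2\sP}\|\ell^t\|^2
 \le-y_t+\frac{b_t}4,
\end{align*}
where the last step uses \eqref{self}. This is \eqref{descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $t\le T+1$, let
\[
 K_t=K+\sum_{k<t}b_k,\qquad M_t=\exp(R_t/K_t).
\]
Fix $t\le T$ and set
\[
 x=\frac{y_t}{K_{t+1}},\quad u=\frac{2\kappa\gamma_tR_t}{K_{t+1}},\quad
 v=\frac{b_tR_t}{K_tK_{t+1}}.
\]
By \eqref{quad} and $K_t\le K_{t+1}$, we have $x^2\le ux+v$. Since
$v=R_t/K_t-R_t/K_{t+1}$, inequality \eqref{descent} and Lemma~\ref{scalar}
give
\begin{equation}\label{super}
 M_{t+1}\le M_t\,e^{-x-v}\le M_t\Big(1-\frac{y_t}{H_t}\Big),
\end{equation}
where $H_t=K_{t+1}(1+u+v)>0$. Both $M_t$ and $H_t$ are functions of
$\omega^1,\dots,\omega^{t-1}$, and $\E_ty_t\ge0$. Thus $(M_t)$ is a
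positive supermartingale.

By Lemma~\ref{vil}, with probability at least $1-\delta$, for all $t\le T$,
\[
 R_t\le(K+V)\Big(\frac{R_1}K+\log\frac1\delta\Big)\le2K\log\frac2\delta.
\]
The last step uses $V\le K$ and
$(K+V)R_1=(\ad+2V)(\ad+V/4)\le\frac98K^2\le2K^2\log2$. Finally,
$d(\mu^t,\MWE)\le2R_t/\sP$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{res}]
We bound
\[
 H_t=K_{t+1}+2\kappa\gamma_tR_t+b_tR_t/K_t
\]
term by term. The first term is at most $K+V$.

By \eqref{self}, $-y_t\le C_1\eta_t$, so $R_t\le K+C_1\sum_{k<t}\eta_k$. As
the rates are non-increasing, the second term is at most
$2\kappa\eta_1K+V$.

By \eqref{quad}, $-y_t\le\sqrt{b_tR_t}$, so
$\sqrt{R_{t+1}}\le\sqrt{R_t}+\frac12\sqrt{b_t}$. Summing and applying
Cauchy--Schwarz gives $R_t\le t(R_1+V/4)\le tK$. The third term is
therefore at most $tb_t\le V$.

Altogether, since $\kappa\eta_1\le\frac12$,
\[
 H_t\le(1+2\kappa\eta_1)K+3V
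 \le\Big(1-\frac{\kappa\eta_1}2\Big)L\le\frac{\gamma_t}{\eta_t}L.
\]
Now \eqref{super}, \eqref{mean} and $1-z\le e^{-z}$ give
$\E_tM_{t+1}\le M_t\exp(-\eta_t(\Phi^t-\Phi^*)/L)$. Hence
\[
 M_t\exp\Big(\frac1L\sum_{k<t}\eta_k(\Phi^k-\Phi^*)\Big),\qquad t\le T+1,
\]
is a positive supermartingale starting from $M_1\le e$. Since $M_t\ge1$,
Lemma~\ref{vil} shows that, with probability at least $1-\delta$,
\[
 \sum_{k=1}^t\eta_k(\Phi^k-\Phi^*)<L\log\frac e\delta
 \quad\text{for all }t\le T.
\]
Convexity of $\Phi$ gives the bound at $\bar\mu^t$. The rates
$\eta_t=\eta_1t^{-\beta-1}$ are square-summable and satisfy
$\sum_{k\le t}\eta_k\ge t\eta_t=\eta_1t^{-\beta}$, which proves the last
claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{orig}]
a) Comparing terms with \eqref{C2},
\[
 \frac{4K}{\sP}=\frac4{\sP}\ad+\frac{8AC_1}{\sP^2}S_T\le C_2.
\]
Also $\log(2/\delta)\le\log(T/\delta)$, so Theorem~\ref{main} gives the
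claim.

b) From $C_2\ge4K/\sP$, $4A^2+1\ge4A$ and $S_\infty\ge\eta_1^2$, we get
$Q\ge16\kappa\eta_1K$. The arithmetic-geometric mean inequality gives
\[
 Q\ge\Big(\frac{4K}{\sP}+4AC_1\Big)\sqrt{2S_T}\ge8\sqrt{KV}\ge8V.
\]
Averaging the two bounds, $C_3\ge K+Q\ge L$. For $T\ge2$ we have
$1\le\log(e/\delta)\le\log(2T/\delta)$, so Proposition~\ref{res} gives the
claim. For $T=1$, \eqref{gquad} and $R_1\le K$ give
$\eta_1g_1\le2\kappa\eta_1K+\sqrt{KV}\le Q/4$. Taking expectations,
$\eta_1(\Phi^1-\Phi^*)\le C_3/4<C_3\log^{3/2}(2/\delta)$.
\end{proof}

\end{document}
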